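# A Conjugate Gradient Coefficient within the MMSIS Bound with Nearly Optimal Complexity on Quadratics under the Exact Line Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theory of the MMSIS conjugate gradient method rests on the bound $0\le\beta_k\le\|\mathbf g_k\|^2/\|\mathbf d_{k-1}\|^2$, which excludes the classical coefficients. We determine, up to a power of $\log\kappa$, the best worst-case complexity that this bound allows on strictly convex quadratics of condition number $\kappa$ under the exact line search. Given an upper bound $K$ on $\kappa$ that exceeds an absolute constant, an explicit coefficient within the bound reaches relative accuracy $\varepsilon$ in $\sqrt K(\log K)^{O(1)}\log(1/\varepsilon)$ iterations, in every dimension and from every starting point. The exponent $1/2$ is optimal. If the bound is multiplied by an arbitrarily small positive constant, the exponent $3/4$ is still attained. The results assume exact arithmetic, and the logarithmic factors are too large for practical use.**

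***Index Terms*—Conjugate gradient method, MMSIS coefficient, exact line search, steepest descent, iteration complexity, global convergence.**

## I. Introduction

Consider the problem of minimizing a smooth function $f:\mathbb R^n\to\mathbb R$. With $\mathbf g_k=\nabla f(\mathbf x_k)$, a conjugate gradient method computes

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad \mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}.\tag{1}$$

The exact line search minimizes $f$ along $\mathbf d_k$. The strong Wolfe line search requires, with $0<\delta<\sigma<1$,

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)+\delta\alpha_k\mathbf g_k^T\mathbf d_k,\qquad |\mathbf g_{k+1}^T\mathbf d_k|\le\sigma|\mathbf g_k^T\mathbf d_k|.$$

The Fletcher–Reeves [2] and Polak–Ribière [3] coefficients have the denominator $\|\mathbf g_{k-1}\|^2$. Rivaie et al. [4] replaced it by $\|\mathbf d_{k-1}\|^2$. Following them, Malik et al. [1] proposed

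$$\beta_k^{MMSIS}=\frac{\max\left\{0,\ \|\mathbf g_k\|^2-\left(1+\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}\right)|\mathbf g_k^T\mathbf g_{k-1}|\right\}}{\|\mathbf d_{k-1}\|^2}.$$

Their analysis uses this formula only through the bound

$$0\le\beta_k\le\frac{\|\mathbf g_k\|^2}{\|\mathbf d_{k-1}\|^2}.\tag{2}$$

The same bound underlies the RMIL+ method of Dai [5] and its analysis by Yousif [6]. These papers compare the efficiency of coefficients by experiment. This leaves open how efficient a coefficient satisfying (2) can be.

The basic test is the quadratic

$$f(\mathbf x)=\tfrac12(\mathbf x-\mathbf x^*)^TA(\mathbf x-\mathbf x^*),\tag{3}$$

where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1$. In the worst case, steepest descent needs order $\kappa\log(1/\varepsilon)$ steps, and the linear conjugate gradient method needs order $\sqrt\kappa\log(1/\varepsilon)$. The latter violates (2) from its third step on. To our knowledge, no dimension-free bound better than linear in $\kappa$ was known for any method satisfying (2) under the exact line search.

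Earlier work points to slow convergence. Akaike [7] showed that steepest descent settles into a zigzag. The conjugate gradient method restarted after a fixed number of steps also needs order $\kappa$ steps in the worst case; see [8]–[10] for its dynamics. Gradient methods with Chebyshev or arcsine step lengths reach the square-root rate [11]–[13], but they give up the exact line search. The closest work is that of Pronzato, Wynn and Zhigljavsky [9], who observed numerically that switching between steepest descent and two-step conjugate gradients is much faster than either. Such switching satisfies (2).

We construct a coefficient satisfying (2) that attains the optimal exponent $1/2$ on (3) under the exact line search. The method restarts at least every third step, and all but a fraction $K^{-1/6}$ of the steps in each round are steepest descent steps. We borrow spectral measures and the monotonicity of their variance from [7], and the use of nearly Chebyshev zeros from [11], [12]. The new part is to make the exact line search produce such zeros, uniformly over all spectra.

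Section II defines the coefficient. Section III proves global convergence and the complexity bound. Section IV treats optimality, smaller coefficients and nonquadratic functions. Section V concludes.

## II. A New Coefficient

We take

$$\beta_k=\xi_k\frac{\|\mathbf g_k\|^2}{\|\mathbf d_{k-1}\|^2},\qquad \xi_k\in[0,1].$$

The only input is a number $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. Put

$$\ell=\lceil\ln K\rceil,\quad \eta=\ell^{-3},\quad M=\ell^{50},\quad p=\tfrac12+\tfrac1\ell,$$

$$s=K^{-1/3}\ell^{-38},\quad s'=(K\eta^2s)^{-1},\quad w=s/M.$$

For $0<q<1$ define the schedule

$$N(q)=\lceil Mq^{-p}\rceil,\qquad \tau_i(q)=\min\{1,(i/N(q))^{1/p}\}.$$

The label $i$ runs downward from $\ell N(q)$ to $M$. Thus $\tau_i(q)$ falls from $1$ to $q(1-O(1/M))$.

The steps are grouped into three types of *blocks*.

| Block | Successive multipliers $\xi_k$ |
|---|---|
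| S | $0$ |
| P | $0,\ \eta$ |
| T | $0,\ 1-\theta,\ 1$ |

Every block begins with a steepest descent step. If this step has length $\alpha$ and changes the gradient from $\mathbf g$ to $\mathbf g'$, put

$$a=1/\alpha,\qquad b=a\|\mathbf g'\|/\|\mathbf g\|.$$

Both numbers are known before the type of the block must be chosen.

Number the steps of a block from $0$ and define polynomials in $\lambda$ by

$$F_0=D_0=1,\qquad F_{j+1}=F_j-\alpha_j\lambda D_j,\qquad D_{j+1}=F_{j+1}+\beta_{j+1}D_j.$$

On (3), the gradients and directions of the block are $F_j(A)\mathbf g$ and $-D_j(A)\mathbf g$. The *zeros of the block* are those of its last polynomial $F_j$. For a T block we also compute $a'=1/\alpha_1+(1-\theta^2)b^2/a$ and the larger zero $v$ of $(\lambda-a)(\lambda-a')-b^2$.

**Algorithm 1.** *Stop whenever a gradient vanishes.*

**Step 1.** *Begin a cycle by setting $B=0$. A cycle consists of $\lceil3\ell/w\rceil$ rounds, and a round consists of Steps 2–5.*

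**Step 2 (balancing).** *Perform $M$ blocks. Each is P if $b\ge(1+2\eta)a$, and S otherwise.*

**Step 3.** *If the last of these blocks has $b\ge(1+\eta)B$, set $B=b$ and $m=\ell N(s')$.*

**Step 4 (sweep).** *Perform one block for each $i=\ell N(s),\dots,M$. It is P if*

$$i<N(s),\qquad b^2\ge\tau_i(s)B^2,\qquad b\le(1+\eta^2)a,$$

*and this sweep has so far used fewer than $\ell^8$ P blocks. Otherwise it is S.*

**Step 5 (long step).** *If $b<a$ at the current point, perform one S block. If $m\ge M$, put $t=\eta^2sB\tau_m(s')$. If also $t<a$ at the point now reached, try a T block with $\theta=\sqrt{t/a}$. Keep it, and decrease $m$ by one, if*

- *one zero lies in $[(1-\ell^{-2})t,(1+\ell^{-2})t]$,*
- *the other two zeros lie in $[B,\ v-sB/4]$, and*
- *$b^2\ge sB^2$ at its end point.*

*Otherwise discard it.*

**Step 6.** *After the last round of the cycle, go to Step 1.*

When a test involving $a$, $b$ or the zeros holds with equality, either outcome is allowed. The rule uses only step lengths and norms, so it is defined for general $f$. Step 5 takes at most five line searches, and discarded searches are included in all counts. The retained steps satisfy (1) and (2).

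The idea is as follows. Suppose the gradient is concentrated near the eigenvalues $0$ and $1$. Two steepest descent steps then apply approximately the polynomial $1-\lambda(1-\lambda)/b^2$, and P blocks steer $b$. The sweep lowers $b^2$ along a nearly Chebyshev schedule and narrows both clusters to width less than $s$. A T block can then place a zero as small as about $s^3$. A round can fail when an initially tiny component with a larger eigenvalue emerges, and the proof bounds how often this happens.

## III. Convergence Analysis

### A. Sufficient Descent and Global Convergence

The first theorem records what (2) gives for general functions. Its argument is essentially that of [1] and [6].

**Assumption 1.** *The function $f$ is bounded below, and its gradient is Lipschitz continuous on $\mathbb R^n$ with constant $L$.*

**Theorem 1.** *Let Assumption 1 and (2) hold, with the exact line search or the strong Wolfe line search with $\sigma\le1/4$. Then $\mathbf g_k^T\mathbf d_k\le-\frac12\|\mathbf g_k\|^2$, and for $k\ge1$,*

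$$\min_{j\le k}\|\mathbf g_j\|^2\le C_\delta L\,(f(\mathbf x_0)-\inf f)/k,$$

*where $C_\delta$ depends at most on $\delta$.*

*Proof:* The descent inequality holds for $k=0$. If it holds for $k-1$, then $\|\mathbf d_{k-1}\|\ge\frac12\|\mathbf g_{k-1}\|$. Hence

$$|\beta_k\mathbf g_k^T\mathbf d_{k-1}|\le\sigma\|\mathbf g_k\|^2\frac{\|\mathbf g_{k-1}\|}{\|\mathbf d_{k-1}\|}\le\tfrac12\|\mathbf g_k\|^2,$$

which proves it for $k$. Also $\|\mathbf d_k\|\le\|\mathbf g_k\|+2\|\mathbf g_k\|^2/\|\mathbf g_{k-1}\|$, so

$$|\mathbf g_k^T\mathbf d_k|/\|\mathbf d_k\|\ge\tfrac16\min\{\|\mathbf g_k\|,\|\mathbf g_{k-1}\|\}.$$

A step decreases $f$ by at least $(\mathbf g_k^T\mathbf d_k)^2/(L\|\mathbf d_k\|^2)$ times $1/2$ for the exact search, or times $\delta(1-\sigma)$ for the Wolfe search [14, Section 3.2]. Summation completes the proof. ■

### B. Complexity on Quadratics under the Exact Line Search

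In this subsection $f$ is given by (3), $\kappa\le K$, and the line search is exact. The positive constants $c,C$ and those in $O(\cdot)$ are absolute.

The *spectral measure* of a gradient $\mathbf g\ne0$ is the probability measure $\mu$ with $\int\varphi\,d\mu=\mathbf g^T\varphi(A)\mathbf g/\|\mathbf g\|^2$. We write $\|\varphi\|$ for the norm in $L^2(\mu)$. Since $\mathbf g'=(I-A/a)\mathbf g$, the numbers $a$ and $b$ are the mean and standard deviation of $\mu$. Let $a',b'$ be those of $\mathbf g'$, and put

$$Q=(\lambda-a)(\lambda-a'),\qquad \pi=Q-b^2=(\lambda-u)(\lambda-v),\quad u<v.$$

**Lemma 1.** *Suppose $b>0$.*

*(i) The polynomial $\pi$ is orthogonal to all affine functions in $L^2(\mu)$. Moreover,*

$$\lambda_1\le u<v\le\lambda_n,\quad aa'\ge b^2,\quad b\le v/2,\quad b'^2=b^2+\|\pi\|^2/b^2.$$

*Two successive S blocks multiply $\mu$ by the density $(Q/(bb'))^2$.*

*(ii) Two steps with multipliers $0,\xi$ have $F_2=R/R(0)$, where*

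$$R=\pi+(1-\xi)b^2(1-\xi+\xi\lambda/a).\tag{4}$$

*(iii) The numbers $a,a'$ and the zeros of a P block lie in $[b^2/(2v),\ v-b^2/(2v)]$.*

*(iv) The standard deviation after a P block satisfies $\tilde b\ge(1-\eta)b$. If $b\ge(1+2\eta)a$, then $\tilde b\ge(1+\eta^2)b$.*

*Proof:* Normalize $\|\mathbf g\|=1$. Put $\mathbf e_1=\mathbf g$, $\mathbf e_2=(A-aI)\mathbf g/b$ and $\rho=b/a$, so that $\mathbf g'=-\rho\mathbf e_2$.

The compression of $A$ to this orthonormal pair is $\begin{pmatrix}a&b\\b&a'\end{pmatrix}$, with eigenvalues $u,v$. Furthermore,

$$(A-a'I)\mathbf e_2=b\mathbf e_1+\pi(A)\mathbf g/b,$$

and the last term is orthogonal to $\mathbf e_1$ and $\mathbf e_2$. This gives (i).

The second direction is $\mathbf d=\rho(\mathbf e_2-\xi\rho\mathbf e_1)$. Hence

$$1/\alpha_1=a'-(2\xi-\xi^2)b^2/a\ge(1-\xi)^2b^2/a.\tag{5}$$

Substitution gives $aF_2/\alpha_1=R$, proving (ii). Equation (5) also shows that $a'$ and $v$ agree with their definitions in Section II.

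For $\xi\in\{0,\eta\}$, we have $R(a)=-\xi b^2\le0$, while $R(0),R(v)\ge b^2/2$. Thus both zeros lie in $(0,v)$. Their product, and the product of their distances from $v$, are at least $b^2/2$. This proves (iii).

Let $\tilde{\mathbf g}=(\alpha_1/a)R(A)\mathbf g$ be the new gradient. Since $\tilde{\mathbf g}\perp\mathbf d$,

$$\tilde b\,\|\tilde{\mathbf g}\|\|\mathbf d\|\ge\tilde{\mathbf g}^TA\mathbf d=(\|\tilde{\mathbf g}\|^2-\tilde{\mathbf g}^T\mathbf g')/\alpha_1.$$

Here $R(A)\mathbf g=(1-\xi)b^2(\mathbf e_1+\xi\rho\mathbf e_2)+\pi(A)\mathbf g$. With $\chi^2=1+\xi^2\rho^2$ and $X=\|R\|/(b\chi)\ge(1-\xi)b$, the inequality becomes

$$\tilde b\ge X+\frac{\xi(1-\xi)b^2}{X}\cdot\frac1{a\alpha_1\chi^2}.$$

This proves the first claim of (iv). If $\xi=\eta$ and $\rho\ge1+2\eta$, then (5) gives

$$\frac1{a\alpha_1\chi^2}\ge\frac{(1-\eta)^2\rho^2}{1+\eta^2\rho^2}\ge1+\eta.$$

The function $X+\eta(1-\eta^2)b^2/X$ increases for $X\ge(1-\eta)b$, and its value at that end point is $(1+\eta^2)b$. ■

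The next lemma shows that the schedule tolerates relative errors in its zeros. Put

$$\phi(x)=\ln(|1-x|+2x\ell^{-2}),\qquad x\ge0.$$

Then $\phi\ge-2\ln\ell$, and $|1-\lambda/\hat t|\le e^{\phi(\lambda/t)}$ whenever $|\hat t/t-1|\le\ell^{-2}$.

**Lemma 2.** *Write $N=N(q)$ and $\tau_i=\tau_i(q)$. For $M\le i<N$ and $0\le x\le1$,*

$$\sum_{j=i+1}^{\ell N}\phi(x/\tau_j)\le-\frac{ci}{\ell}\min\{1,x/\tau_i\}.$$

*Proof:* Let $\psi(\zeta)=\ln(|1-\zeta|+4\zeta\ell^{-2})$. For $M<j\le N$ and $z\in[j-1,j]$, we have $\phi(x/\tau_j)\le\psi(x(N/z)^{1/p})$.

The terms with $j>N$ sum to at most $-(\ell-1)Nx/2$. By concavity of the logarithm,

$$\int_N^\infty\psi(x(N/z)^{1/p})\,dz\ge Nx\int_1^\infty\ln(1-z^{-1/p})\,dz\ge-CNx.$$

The whole sum is therefore at most

$$\int_i^\infty\psi(x(N/z)^{1/p})\,dz=p\,i\,X^pG(X),$$

where $X=x/\tau_i$ and $G(X)=\int_0^X\psi(\zeta)\zeta^{-p-1}d\zeta$.

For $X\le1$, the inequality $\psi(\zeta)\le-\zeta/2$ gives $G(X)\le-X^{1-p}/2$. For $X\ge1$, we have $G(X)\le\max\{G(1),G(\infty)\}$, since $\psi$ changes sign once, from negative to positive.

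To estimate $G(\infty)$, use $\ln(1+z)\le2z^{3/4}$ and the classical integral

$$\int_0^\infty\zeta^{-p-1}\ln|1-\zeta|\,d\zeta=\frac{\pi}{p}\cot(\pi p),$$

in which $\pi$ denotes the usual constant. They give

$$G(\infty)\le-\frac1\ell+C\ell^{-3/2}\int_0^\infty\frac{\zeta^{-p-1/4}}{|1-\zeta|^{3/4}}\,d\zeta\le-\frac1{2\ell}.\qquad■$$

We will show that every cycle halves $f$. Until the end of the proof of Theorem 2, assume the contrary:

**(H)** *A cycle is completed, and $f$ remains above half of its value at the start of that cycle.*

Since $2\lambda_1f\le\|\mathbf g\|^2\le2\lambda_nf$, any two gradient norms in the cycle have ratio at most $\sqrt{2K}$.

The algorithm is invariant under scaling of $f$. We always use a scale in which $\lambda_1\le1\le2\lambda_n$. The spectrum then lies in $[1/(2K),K]$, and every block starts with $K^{-2}\le b\le K$. We record four consequences.

**(a)** All zeros of retained blocks lie in $[K^{-6},v-K^{-6}]$, by Lemma 1(iii) and Step 5. Hence a block multiplies $\mu$ by a density that is at most $K^C$ on the spectrum, and at least $K^{-C}$ for $\lambda\ge v-K^{-7}$.

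**(b)** During balancing, $b$ does not decrease and there are $O(\ell/\eta^2)=O(\ell^7)$ P blocks, by Lemma 1(i) and (iv).

**(c)** Along any run of consecutive S blocks, $\sum\ln(aa'/b^2)=O(\ell)$, and all terms are nonnegative. The sum telescopes because $b/a=\|\mathbf g'\|/\|\mathbf g\|$.

**(d)** For $0<\gamma\le1$, we have $\mu((v-\gamma,\infty))\ge\gamma K^{-8}$. Indeed, orthogonality of $\pi$ gives

$$\int(\lambda-v+\gamma)(\lambda-u)^2d\mu=\gamma\int(\lambda-u)^2d\mu\ge\gamma b^2,$$

and the integrand is at most $2K^3$ and is nonpositive for $\lambda\le v-\gamma$.

Define the *edge* of $\mu$ as the largest $E$ with $\mu([E,\infty))\ge K^{-100}$. By (d),

$$v\le E+K^{-90}.\tag{6}$$

Let $V_r$ be the largest edge at any block boundary of round $r$, including its two ends. Call round $r\ge2$ *quiet* if $V_r\le(1+w)V_{r-1}$. When discussing a quiet round, we scale so that

$$(1+w)V_{r-1}=1.$$

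Then $\mu((1,\infty))<K^{-100}$ at all its block boundaries. The next lemma shows that some mass always remains near $1$.

**Lemma 3.** *At every block boundary of a quiet round, $\mu([1-3w,\infty))\ge e^{-\ell^{10}}$.*

*Proof:* This round and the preceding one contain fewer than $K$ blocks. Choose $z\in[1-3w,1-2w]$ such that none of their values $v$ lies in $(z,z+K^{-7}]$. We follow the mass of $[z,\infty)$ from a boundary attaining $V_{r-1}$, where it is at least $K^{-100}$.

After any block with $v>z$, this mass is at least $K^{-C}$, by (a) and (d). A block with $v\le z$ multiplies it by at least $K^{-C}$, by (a).

Two S blocks starting with $v\le z$ multiply it by at least $(b/b')^2$, since $Q\ge b^2$ on $[v,\infty)$. As $b$ increases along S blocks, an entire run of S blocks with $v\le z$ multiplies it by at least $K^{-C}$.

There are $O(\ell^8)$ other blocks in the two rounds. Counting from the latest block with $v>z$, or from the chosen boundary if there is none, the mass is at least $K^{-O(\ell^8)}\ge e^{-\ell^{10}}$. ■

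Call a quiet round $r$ *calibrated* if $V_j\le(1+\eta)V_{r-1}$ for every $j<r$. An *epoch* is the period from one update of $B$ to the next. A round belongs to the epoch containing its sweep. We write $X\approx Y$ for $X=Y(1+O(\eta))$.

**Lemma 4.** *At the start of the sweep of a calibrated round, $b\approx B\approx1/2$. From the start of its epoch to the end of that round, every zero other than the smallest zero of a T block is at least $cs$.*

*Proof:* By (b) and (c), only $O(\ell^{11})$ balancing blocks are of type P or have $aa'>(1+\eta)b^2$. There are therefore $\ell^{14}+1$ consecutive S blocks with $aa'\le(1+\eta)b^2$.

For each of them except the last, the following block is S, so $a'\ge b'/(1+2\eta)\ge b/(1+2\eta)$. Hence $a\le(1+4\eta)b$.

If all of them had $b\le\frac12-2\eta$, then $(\lambda-a)/b\ge1+\eta$ for $\lambda\ge1-3w$. The mass in Lemma 3 would reach $e^{-\ell^{10}}(1+\eta)^{2\ell^{14}}>1$, which is impossible. Thus the last balancing block has $b>\frac12-2\eta$, and $B\ge\frac12-O(\eta)$ after Step 3.

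The upper bounds on $b$ and $B$ follow from $b\le v/2$, (6) and calibration.

Within the epoch, $b$ is initially at least $B$ and can decrease only in a P block of a sweep or in a T block. Lemma 1(iv) and Step 5 give $b^2\ge sB^2/2$ throughout. Also $v\le2$, by (6) and calibration. The claim about zeros follows from Lemma 1(iii) and Step 5. ■

From now on, put $y=\lambda(1-\lambda)$.

**Lemma 5.** *Let $\mu$ be supported in $[0,K]$, and let $K^{-2}\le\gamma\le\eta$. Suppose $[0,\gamma]$ and $[1-\gamma,1]$ have masses $\nu_0$ and $\nu_1$, and the remaining mass is at most $K^{-80}$. Then $b^2=\nu_0\nu_1+O(\gamma)$.*

*If also $\gamma=O(\omega b^2)$ with $\omega\le\eta$, then*

$$a=\nu_1(1+O(\omega)),\qquad b^2=\nu_0\nu_1(1+O(\omega)),$$

*and each of $\|\pi\|$, $u$ and $|1-v|$ is $O(\gamma)$.*

*Proof:* The estimates of $a$ and $b^2$ follow from $a=\nu_1+O(\gamma)$ and $b^2=a(1-a)-\int y\,d\mu$.

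By Lemma 1(i), $\pi=l-y$, where $l$ is the orthogonal projection of $y$ onto the affine functions. Thus $\|\pi\|\le\|y\|=O(\gamma)$.

Test $l-y$ against $1-\lambda$ and $\lambda$, and divide by $\nu_0$ and $\nu_1$, respectively. This gives

$$(1+O(\omega))l(0)+O(\omega)l(1)=O(\gamma),\qquad O(\omega)l(0)+(1+O(\omega))l(1)=O(\gamma).$$

Hence $l(0),l(1)=O(\gamma)$, and the zeros of $\pi$ are within $O(\gamma)$ of $0$ and $1$. ■

**Lemma 6.** *In a calibrated round, write $N=N(s)$, $\tau_i=\tau_i(s)$ and $\omega_i=\ell^{24}/i$. The sweep block with label $i$ starts with $b^2\approx\tau_i/4$. If $i<N$, Lemma 5 applies there with $\gamma=\omega_i\tau_i$ and $\omega=\omega_i$.*

*At the end of the sweep, and after the optional S block of Step 5, we have $b^2\approx s/4$. The two intervals $[0,\eta^4s]$ and $[1-\eta^4s,1]$ each have mass at least $cs$, and the remaining mass is at most $2K^{-100}$. In particular,*

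$$V_r\ge(1-s)V_{r-1}.\tag{7}$$

*Proof:* Let $Z_i=b^2/(\tau_iB^2)$ at the start of block $i$. Lemmas 1 and 4 and the rule in Step 4 give $Z_i\ge1-O(\eta)$. For $i\ge N-1$, the inequality $b\le v/2$ gives $Z_i\le1+C_0\eta$, with $C_0$ absolute. We prove $Z_i\le1+(C_0+1)\eta$ for the remaining labels by downward induction.

*Pairs of S blocks.* Divide each maximal run of S blocks in the sweep into consecutive pairs, leaving at most one block over. For each pair define

$$\Delta=\ln\frac{\max\{Q(0),Q(1)\}}{b^2}\ge0.$$

By (6), $Q(1)\ge b^2-w$. Since $b^2\ge cs=cMw$, Lemma 1(iii) gives $a,a'<1-3w$. Therefore, for $\lambda\ge1-3w$,

$$Q(\lambda)\ge Q(1)-6w\ge\max\{Q(1),b^2\}(1-7w/b^2).$$

Over the sweep, $\sum w/b^2\le Cw\sum1/\tau_i=O(wM/s)=O(1)$. Over the pairs of one run, $\prod b'/b\le K^3$.

Apply the densities $(Q/(bb'))^2$ of one run to the mass in Lemma 3. The result cannot exceed one, so

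$$\sum\ln\big(\max\{Q(1),b^2\}/b^2\big)=O(\ell^{10})$$

over that run. Fact (c) bounds the corresponding sum for $Q(0)$. As there are at most $\ell^8+1$ runs, $\sum\Delta=O(\ell^{18})$ over the sweep. In particular, only $O(\ell^{21})$ pairs have $\Delta>\eta$.

*Concentration.* Let $i<N$, and assume the induction bound for labels greater than $i$. For $\lambda\in[0,1]$,

$$Q=q_\lambda-y,\qquad q_\lambda=(1-\lambda)Q(0)+\lambda Q(1)\in[b^2-w,\ e^\Delta b^2].$$

For a completed pair with labels $j,j-1$ and $\Delta\le\eta$, we have $q_\lambda\approx\tau_j/4\approx\tau_{j-1}/4$. Its density is consequently at most

$$\exp\big(2\Delta+\phi(4y/\tau_j)+\phi(4y/\tau_{j-1})\big).$$

Each of the other $O(\ell^{21})$ blocks has density at most $K^C$. Since $\phi\ge-2\ln\ell$, Lemma 2 bounds the total density since the start of the sweep by

$$\exp\big(C\ell^{22}-ci\ell^{-1}\min\{1,4y/\tau_i\}\big).$$

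Thus the set where $4y\ge\omega_i\tau_i$ has mass at most $e^{-c\ell^{23}}$. Together with quietness, this shows that Lemma 5 applies as stated. Note that $\omega_i\le\ell^{-26}$.

*Effect of block $i$.* By Lemmas 1(i) and 5, an S block multiplies $b^2$ by $1+O(\omega_i^2)$.

For a P block, put $h=\sqrt{\nu_1/\nu_0}$. Up to relative errors $O(\omega_i)$, we have $b/a=1/h$ and $b=1/(h+1/h)$. The test in Step 4 therefore implies $h\ge1-2\eta^2$, and so $1/3\le a\le1$.

On both clusters, $\pi=O(\omega_ib^2)$. By (4), the block multiplies $h$ by

$$\left(1+\frac{\eta}{(1-\eta)a}\right)(1+O(\omega_i)).$$

Thus $\ln h$, initially at least $-3\eta^2$, increases by at least $\eta/2$. Lemma 5 still applies to the new measure with the same clusters. Since $h+1/h=2\cosh(\ln h)$, the block multiplies $b^2$ by at most $1-c\eta^2$.

*Closing the induction.* We have $\sum\omega_i^2=O(1)$ and $b\ge K^{-2}$. Hence only $O(\ell/\eta^2)$ P blocks occur, and the cap $\ell^8$ is not reached.

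Suppose $Z_i>1$ and block $i$ is S. Then $b\ge(1+\eta^2)a$, so $a'\ge b^2/a>b'$. The next block is therefore P if $Z_{i-1}>1$.

An S block multiplies $Z$ by $1+O(1/M)$, and a P block multiplies it by at most $1-c\eta^2$. While $Z>1$, no two consecutive blocks are S. It follows that $Z$ never exceeds $(1+C_0\eta)(1+O(1/M))$, which closes the induction.

The last sweep block and the optional S block preserve $b^2\approx s/4$. They multiply the mass between the clusters by at most $K^C$, and the mass above $1$ is bounded by quietness. Since $\omega_M\tau_M\le\eta^4s$, Lemma 5 gives the remaining claims. ■

**Lemma 7.** *In a calibrated round, Step 5 starts with $m>M$, and its T block is kept. Its zeros are simple and it passes every test strictly.*

*Proof:* We first narrow the lower cluster. Let $i=\max\{m,M\}$ and $t=\eta^2sB\tau_i(s')$.

If $i\ge N(s')$, then $\eta^4s\le\eta t$. Otherwise, consider $\lambda\in[\eta t,\eta^4s]$. The present epoch contains a retained T block for each label greater than $i$. By Lemma 2, their smallest zeros contribute a factor of modulus at most $e^{-cM\eta/\ell}$ at $\lambda$. The smallest zero for label $M$, if already used, contributes at most $K^C$. All other zeros contribute factors in $[0,1]$, by Lemma 4. Under (H), the interval $[\eta t,\eta^4s]$ therefore has mass at most $K^{-100}$.

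In either case, all but $3K^{-100}$ of the mass lies in

$$[0,\eta t]\cup[1-\eta s,1].\tag{8}$$

If $m\le M$, then $\eta t<1/(2K)\le\lambda_1$. The first interval would contain no eigenvalue, contrary to Lemma 6. Hence $m>M$.

At the end of the sweep, one cluster has mass $O(s)$. If it is the lower one, then $b<a$ and the optional S block is performed, giving the new mean $a'=u+v-a=O(s)$. Otherwise $b>a$ and no block is needed. Thus the trial begins with

$$\nu_0\approx1,\qquad a\approx\nu_1\approx b^2\approx s/4,\qquad v=1+O(\eta a).$$

The parameters give $s^3/\eta^2\le t\le\eta^2s$. Consequently $\theta=O(\eta)$ and $a=O(\eta\theta)$. All polynomials below are $O(K^4)$ on the spectrum, so the mass outside (8) is absorbed by the error terms.

Since $u$ is the smaller eigenvalue of the compression in Lemma 1,

$$u\le\frac{\int\lambda(1-\lambda)^2d\mu}{\int(1-\lambda)^2d\mu}=O(\eta t+s^3)=O(\eta t).$$

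We also have

$$D_1=\frac{a+(1-\theta)b^2/a-\lambda}{a},\qquad a+\frac{b^2}a=1-\frac1a\int y\,d\mu=1+O(\eta\theta).$$

Put $J_0=[0,2t]$ and $J_1=[1-2a,1]$. Using (4) with $\xi=1-\theta$ and $\theta^2=t/a$, we obtain

| | on $J_0$ | on $J_1$ |
|---|---|---|
| $R$ | $t-\lambda+O(\eta t)$ | $\approx\theta$ |
| $F_2$ | $1-\lambda/t+O(\eta)$ | $\approx\theta/t$ |
| $D_1$ | $\approx1/a$ | $\approx-\theta/a$ |

Hence $\|F_2\|^2\approx1/t$ and $\|D_1\|^2\approx a^{-2}$, so $\beta_2\approx a^2/t$. It follows that

$$D_2=O(a/t)\ \text{ on }J_0,\qquad D_2=F_2\,(1-a+O(\eta a))\ \text{ on }J_1.$$

In the quotient $1/\alpha_2=\int\lambda D_2^2\,d\mu/\int F_2^2\,d\mu$, the lower cluster contributes relative amounts $O(\eta a^2)$ to the numerator and $O(t)$ to the denominator. Therefore $1/\alpha_2=1-2a+O(\eta a)$, and

$$F_3=1-\lambda/t+O(\eta)\ \text{ on }J_0,\qquad F_3=F_2\,(1-\lambda-a+O(\eta a))\ \text{ on }J_1.\tag{9}$$

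The sign changes in (9) give three distinct zeros. One is $t(1+O(\eta))$, one is $1-a+O(\eta a)$, and one lies in $(2t,1-2a)$. Their product is $R(0)/\alpha_2\approx t$, so the last of these is $1+O(\eta)$. Since $a\approx sB/2$, both tests on the zeros hold strictly.

Finally, (9) gives $F_3\approx1$ on the lower cluster and $F_3\approx-1/\theta$ on the upper cluster. The new ratio $\nu_1/\nu_0$ is therefore

$$\approx a^2/t\in[cs/\eta^2,\ C\eta^2/s].$$

Thus $\nu_0\nu_1\ge cs/\eta^2$. Lemma 5 with $\gamma=\eta s$ shows that the new variance exceeds $sB^2$. ■

**Theorem 2.** *Apply Algorithm 1 with the exact line search to (3), with $K\ge\max\{\kappa,K_0\}$. In every dimension and from every starting point, a cycle uses at most $\sqrt K\ell^{160}$ line searches and at least halves $f$. Hence, for $0<\varepsilon<1$, we have $f(\mathbf x_k)\le\varepsilon f(\mathbf x_0)$ after at most*

$$\sqrt K\,\lceil\ln K\rceil^{160}\,\lceil\log_2(1/\varepsilon)\rceil$$

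*line searches.*

*Proof:* Assume (H). The range of $b$ allows $O(\ell/\eta)$ epochs. By Lemma 7, each contains at most $\ell N(s')=O(\ell M\eta\sqrt{Ks})$ calibrated rounds. The total number of calibrated rounds is therefore

$$O(\ell^2M\sqrt{Ks})=O(\ell^{-5}/s)<\eta/(2s).\tag{10}$$

Every quiet round is calibrated. Otherwise, let $r$ be the first exception. Before it, $V$ increases in every round that is not quiet and obeys (7) in every quiet round. By (10), for all $j<r$,

$$V_{r-1}\ge(1-s)^{\eta/(2s)}V_j\ge V_j/(1+\eta).$$

So round $r$ is calibrated after all.

Each round $r\ge2$ that is not quiet multiplies $V$ by more than $1+w$. The quiet rounds together multiply it by at least $1/(1+\eta)$. Since $V\in[\lambda_1,\lambda_n]$, at most $2\ell/w$ of the rounds $r\ge2$ are not quiet.

The cycle thus has at most $1+\eta/(2s)+2\ell/w<3\ell/w$ rounds. This contradicts Step 1, so (H) is false.

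A round uses $O(\ell Ms^{-1/2})$ line searches. A cycle therefore uses $O(\ell^2M^2s^{-3/2})=O(\sqrt K\ell^{159})$, which proves the bound. ■

A round has at most $M+\ell^8+2$ nonzero coefficients and at least $\ell Ms^{-1/2}$ steps. This gives the fraction $K^{-1/6}$ stated in the Introduction.

## IV. Optimality and Further Results

We use the following classical lower bound [15], [16]. For every $\kappa>1$ and $k\ge1$, there are a quadratic (3) of condition number $\kappa$ in dimension $k+1$ and a point $\mathbf x_0$ such that

$$f(\mathbf x)\ge\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}f(\mathbf x_0)$$

for all $\mathbf x\in\mathbf x_0+\operatorname{span}\{\mathbf g_0,\dots,A^{k-1}\mathbf g_0\}$. The iterate $\mathbf x_k$ of every method (1) lies in this set. Together with Theorem 2, this gives the following.

**Corollary 1.** *Fix $0<\varepsilon\le1/2$. Among coefficient rules satisfying (2) with the exact line search, the least worst-case number of iterations needed for relative accuracy $\varepsilon$, over quadratics of all dimensions and condition number at most $K$, is $K^{1/2+o(1)}$ as $K\to\infty$.*

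Acceleration also survives when the permitted coefficient is made arbitrarily small.

**Theorem 3.** *Delete Step 5 from Algorithm 1, and take $s=K^{-1/2}$ and $w=s/M$. Then*

$$0\le\beta_k\le\ell^{-3}\|\mathbf g_k\|^2/\|\mathbf d_{k-1}\|^2.$$

*Under the hypotheses of Theorem 2, each cycle at least halves $f$ and uses at most $K^{3/4}\ell^{103}$ steps.*

*Proof:* Assume (H). The proofs of Lemmas 3–6 hold for any $K^{-1/2}\le s\le K^{-1/3}$.

In a calibrated round, the labels $M\le i\le2M$ contain at least $M/4$ disjoint pairs of consecutive S blocks. By Lemmas 5 and 6, each pair has

$$aa'=b^2+uv=O(s),\qquad a+a'=u+v\approx1.$$

Each pair therefore has a zero of size $O(s)$. All zeros in the epoch up to this round are at least $cs$, by Lemma 4.

The scales of calibrated rounds in one epoch agree within $1+O(\eta)$, because each has $B\approx1/2$. After $j$ such rounds, the components with eigenvalues in $[1/(2K),\eta^4s]$ have been multiplied by at most $e^{-cjM/(Ks)}$. Lemma 6 and (H) give

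$$cs\le2Ke^{-cjM/(Ks)}.$$

Hence $j=O(\ell Ks/M)$. Summing over the epochs leaves $O(\ell^2Ks/(M\eta))<\eta/(2s)$ calibrated rounds.

This replaces (10), and the rest of the proof of Theorem 2 is unchanged. The cycle length is $O(\ell^2M^2s^{-3/2})=O(K^{3/4}\ell^{102})$. ■

The last result transfers the square-root rate to the final phase of a nonquadratic problem.

**Theorem 4.** *Let $f\in C^2$ be strongly convex and satisfy Assumption 1. Suppose $K\ge K_0$ bounds the condition number of $A=\nabla^2f(\mathbf x^*)$ at the minimizer. Under the exact line search, Algorithm 1 either stops at $\mathbf x^*$, or every sufficiently late cycle multiplies $f-f(\mathbf x^*)$ by at most $2/3$.*

*Proof:* Theorem 1, strong convexity and the decrease of $f$ give $\mathbf x_k\to\mathbf x^*$. Suppose infinitely many cycles violate the claim, and let $\rho_j\to0$ be the distances of their starting points from $\mathbf x^*$. The functions

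$$f_j(\mathbf x)=\rho_j^{-2}\big(f(\mathbf x^*+\rho_j\mathbf x)-f(\mathbf x^*)\big)$$

converge to $\frac12\mathbf x^TA\mathbf x$ in $C^2$ on bounded sets. This rescaling preserves all step lengths, coefficients and tests.

Pass to a subsequence on which the rescaled starting points converge and all tests have the same outcomes. The retained gradients stay bounded away from zero, so the retained steps converge to exact line search steps on the quadratic.

The limit obeys Steps 2–4 and the first test of Step 5, up to ties. Each retained T block satisfies the tests of Step 5. A discarded T block cannot, in the limit, have nonzero gradients, have simple zeros and pass all tests strictly. These are the only properties of the algorithm used to refute (H). Yet the limit retains at least $2/3$ of its initial function value, a contradiction. ■

## V. Conclusion

On strictly convex quadratics under the exact line search, the bound behind the MMSIS and RMIL+ convergence theorems permits the same exponent $1/2$ as the linear conjugate gradient method. An arbitrarily small fraction of that bound still permits the exponent $3/4$.

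These results identify what the class of coefficients can achieve. They do not give a rate for the MMSIS formula itself, and they do not establish acceleration under inexact line searches. The constant $K_0$ and the powers of $\log K$ are very large, so we make no claim of practical efficiency. It remains open whether the logarithmic factors can be removed, and whether $3/4$ is the optimal exponent when (2) is multiplied by a constant in $(0,1)$.
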